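# Sparse identification of nonlinear systems of unknown order and degree: generic uniqueness and exact selection from k+1 data

Claude

*Autonomous unpublished manuscript*

Abstract— **Sparse identification of a dynamic system presumes that the true equation is the sparsest one compatible with the data. When the order is overestimated, the usual uniqueness conditions cannot justify this, since delayed copies of the equation make the basis functions linearly dependent. This paper considers single-output polynomial NARX systems with $k$ terms whose exponents satisfy a rank condition, equivalent for $k\ge2$ to generic accessibility. For coefficients outside a computable algebraic hypersurface, the true equation is proved to be the unique sparsest polynomial relation between inputs and output, up to time shifts and monomial factors. The competing equations may have any order and any degree, and may be implicit. For such coefficients and almost every initial condition and input, $k+1$ consecutive noise-free regression equations select exactly the true basis functions, whereas $k$ do not. For a finite set of candidates and sufficiently small bounded noise, the selection remains exact and the optimal Set Membership error is at most proportional to the noise bound.**

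## I. Introduction

A polynomial NARX model expresses the output of a system as a combination of monomials in past outputs and in present and past inputs. The order and the degree are seldom known. The common remedy is to list many candidate monomials and to look for the sparsest combination that fits the data [1], [2], [3]. The same principle is applied to rational and implicit models [4].

In [1], Novara studied this problem under bounded noise, with the aims of exact basis function selection from finitely many data and of worst-case optimal estimation. On the basis of a vehicle example, he suggested that sparse identification could also select the model order. This raises a question which precedes the choice of an algorithm: is the true equation the sparsest one?

The difficulty is specific to dynamic systems. An equation can be delayed, multiplied by polynomials and substituted into itself, and cancellations may make the result shorter. Moreover, if a model has $k$ terms and the candidates include the terms of its delayed copy, then $k+1$ columns of the noise-free regression matrix are dependent for every input. Conditions requiring the independence of any $2k$ columns [5], [6] then fail. The test in [1, eq. (12)] does not settle the question either, since it is automatically satisfied when the noise bound is zero.

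For a fixed matrix in general position, $k+1$ measurements determine almost every $k$-sparse vector [7]; see also [8]. This does not apply here, because the matrix depends on the unknown coefficients through the past outputs. Recovery guarantees are available for nonlinear systems with randomly initialized states [9], and compressive identification of linear ARX models is studied in [10]. In [11], $2p+1$ separate experiments are shown to give all the obtainable information on $p$ parameters, but it is not determined which models are equivalent. The recent one-experiment theory of [12] characterizes recovery by linear independence of the candidates, which is the property that fails here. The closest algebraic results concern sparse multiples of univariate polynomials [13] and the shortest polynomials in determinantal and generic linear ideals [14]. To the author's knowledge, the question has not been answered for nonlinear difference equations.

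In this paper, it is answered for every single-output polynomial NARX structure satisfying an elementary rank condition. Outside an algebraic hypersurface of coefficients, every other polynomial equation satisfied by the system has more terms, apart from shifts and monomial multiples of the true one (Theorem 1). A single hypersurface serves for all orders and degrees. Neither the rank condition nor the exceptional set can be dropped.

Under the same assumptions, the number of noise-free regression equations needed for exact selection is shown to be $k+1$ for almost every experiment (Theorem 2). A Set Membership analysis follows, for finite candidate sets and small noise (Theorem 3). Finally, the results are applied to the vehicle model structure of [1].

## II. Notation and basic notions

Time intervals are sets of consecutive integers. A sample is $z_t=(y_t,u_t)$, with output $z_{t,0}=y_t$ and inputs $z_{t,1},\dots,z_{t,r}$. Complex values are allowed in Sections III and IV.

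For a finitely supported integer array $w=(w_{t,j})$, the product $z^w\doteq\prod z_{t,j}^{w_{t,j}}$ is a *Laurent monomial*, and it is a *monomial* if $w\ge0$. Its *exponent row* is
$$w(q)\doteq\sum_t\,[w_{t,0},\dots,w_{t,r}]\,q^{-t}.$$
On sequences, $q$ acts as the unit delay. The shift $\sigma$ replaces every variable $z_{t,j}$ by $z_{t+1,j}$. The number of terms of a polynomial $G$ is $\|G\|_0$. Density is meant in the Zariski sense.

A tuple of complex numbers is *generic* if it is algebraically independent over $\mathbb Q$. A polynomial with algebraic coefficients which vanishes at a generic tuple vanishes identically. Transcendence degree is denoted by $\operatorname{trdeg}$, and is over $\mathbb Q$ unless otherwise stated.

Three classical results are used.

**(F1)** [15, Prop. 4]. Let $\mathbb C\subset K_0\subset K_1$ be fields, let $g_l\in K_1$ be non-zero, and let $\gamma_l\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_l\gamma_l\,\partial g_l/g_l=0$ for all derivations $\partial$ of $K_1$ over $K_0$, then each $g_l$ is algebraic over $K_0$.

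**(F2)** Bertini's theorem [16, Thm. 6.3]. If $w^1,\dots,w^k$ are distinct, non-zero and span a space of dimension at least two, then $1+\sum_l\gamma_lz^{w^l}$ is irreducible as a complex Laurent polynomial for generic $\gamma$.

**(F3)** [17], [18]. Suppose that $m$ complex univariate polynomials without a common root have zero sum, and that no proper subsum is zero. Then their degrees are at most $m^2$ times the number of distinct roots of their product.

## III. Problem formulation

A *basis function* is a monomial, possibly constant, in the variables $y_t$, $t\le-1$, and $u_t$, $t\le0$. Its *order* is its largest lag. A *structure* is a set $S=\{\phi_1,\dots,\phi_k\}$ of basis functions, whose largest order is denoted by $\nu$ and assumed to be at least one. Consider the system
$$F_t\doteq y_t-\sigma^tf_a=0,\qquad f_a\doteq\sum_{i=1}^ka_i\phi_i. \tag{1}$$

A *trajectory* on an interval $[p,p']$ of length at least $\nu$ is a sequence with $F_t=0$ for $p+\nu\le t\le p'$. Its entries are integer polynomials in $a$ and in the *free coordinates*, namely the first $\nu$ samples and the later inputs.

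A polynomial $G$ in the variables of $[p,p']$ is a *relation* if it vanishes on all these trajectories. Successive division by $F_{p'},\dots,F_{p+\nu}$ leaves a remainder in the free coordinates. Hence the relations are the polynomials
$$G=\sum_{t=p+\nu}^{p'}C_tF_t. \tag{2}$$

Suppose that all $a_i\ne0$. A dense set of trajectories can then be continued backwards, by solving (1) for a variable of lag $\nu$. Being a relation is therefore independent of the interval. The polynomials modulo the relations form an integral domain $R$, with fraction field $K$ and automorphism $\sigma$. Distinct basis functions of order at most $\nu$ are linearly independent in $R$, being monomials in free coordinates.

Every polynomial model $y_0=g$ reproducing the trajectories gives a relation $y_0-g$. Every rational model $y_0=g_1/g_2$ gives a relation $g_2y_0-g_1$.

*Problem 1:* Without prior bounds on order or degree,

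(i) determine the non-zero relations with the fewest terms;

(ii) find how many data are needed to select $S$ exactly. ■

Let $v_i(q)=[v_{i0},\dots,v_{ir}]$ be the exponent row of $y_0/\phi_i$. Its entries are polynomials of degree at most $\nu$, and $v_{i0}(0)=1$.

*Definition 1:* The structure $S$ is *non-degenerate* if $v_1,\dots,v_k$ have rank at least two over $\mathbb Q(q)$. ■

This holds if some term contains an input and some term does not. It also holds if $k\ge2$ and some non-constant term contains only inputs. Indeed, the row of that term is $[1,-\beta]$ with $\beta\neq0$, and another row $[1-\alpha,-\gamma]$ is proportional to it only if $\gamma=(1-\alpha)\beta$. Since $\alpha,\beta,\gamma$ have non-negative coefficients and $\alpha(0)=0$, this forces $\alpha=0$ and $\gamma=\beta$.

Some condition is necessary. For all $a$, the degenerate system
$$y_t=a_1y_{t-1}u_t+a_2y_{t-2}u_tu_{t-1}$$
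also satisfies the two-term model
$$y_t=(a_1^2+a_2)\,y_{t-2}u_tu_{t-1}+a_1a_2\,y_{t-3}u_tu_{t-1}u_{t-2}.$$

## IV. The sparsest equation of a nonlinear system

*Theorem 1:* Let $S$ be non-degenerate. There is a non-zero polynomial $P_S\in\mathbb Z[a]$, computable from $S$, such that the following holds whenever $P_S(a)\neq0$. Every non-zero relation $G$ of (1) satisfies
$$\|G\|_0\ge k+1,$$
with equality if and only if $G=c\,z^wF_t$ for a constant $c\ne0$, a monomial $z^w$ and a time $t$.

Exceptional coefficients do occur. The system $y_t=u_t+u_{t-1}+u_{t-2}+u_{t-3}$ has the sparser model $y_t=y_{t-1}+u_t-u_{t-4}$. The system $y_t=1-u_t+y_{t-1}u_t$ has a three-term model of every order, obtained by iterating $y_t-1=(y_{t-1}-1)u_t$.

The proof occupies the rest of this section, where $S$ is assumed non-degenerate. Subsections A and B describe how the trajectories can be varied. Subsection C proves the statement for generic coefficients, by counting parameters at an equilibrium. Subsection D reduces the infinitely many competitors to a finite list.

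### A. Variations of a trajectory

Along a trajectory with non-zero entries, define $\theta_{i,t}\doteq a_i\sigma^t\phi_i/y_t$, so that $\sum_i\theta_{i,t}=1$. If each $z_{t,j}$ is given the variation $z_{t,j}\xi_{t,j}$, the variation of $F_t$ is $y_t(D\xi)_t$, where
$$(D\xi)_t\doteq\sum_i\theta_{i,t}\,(v_i(q)\xi)_t,\qquad D^T\lambda=\sum_iv_i(q^{-1})(\theta_i\lambda). \tag{3}$$

Let $h\doteq12\nu^2$, $I\doteq[-h,h]$ and $J\doteq[-h,h+\nu]$. Let $D_I$ be the matrix of $D$ on sequences supported in $I$, with rows indexed by $J$.

Number the terms so that $\phi_1$ has order $\nu$ and $v_1,v_2$ are independent. A two-term system is considered first.

*Lemma 1:* Let $a=(\frac12,\frac12,0,\dots,0)$. Consider the trajectory whose entries equal $1$ for $t<-h$ and whose inputs on $J$ are indeterminates. Suppose that $D_I^T\lambda=w$, where $\lambda$ is rational in these inputs and $w$ is constant. Then $w$ vanishes at time $0$. If $w=0$, then $\lambda=0$.

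*Proof.* Since $v_{10}\ne0$, there is $j$ such that $\Delta\doteq v_{10}v_{2j}-v_{20}v_{1j}\ne0$. Write $\Delta=q^\tau\Delta_0$, with $\Delta_0(0)\ne0$ and $\deg\Delta_0=\ell$. Then $\tau+\ell\le2\nu$. Put $\theta_t\doteq\theta_{1,t}$ and $I'\doteq[-h+2\nu,h-\nu]$.

The functions $\theta_t$, $t\in I'$, are algebraically independent over $\mathbb C$. Indeed, at the constant trajectory, the transfer function from the relative variation of input $j$ to that of $\theta$ is $\Delta/(v_{10}+v_{20})$, whose expansion starts at $q^\tau$. The Jacobian of $(\theta_t)_{t\in I'}$ with respect to $(z_{t-\tau,j})_{t\in I'}$ is thus triangular and non-singular there.

Let $\mathcal E$ be the space of sequences of rational functions on $I'$ satisfying the recurrence $\Delta_0(q^{-1})\mu=0$. Each is determined by any $\ell$ consecutive values. The following property holds:

($*$) If $\mu,\mu'\in\mathcal E$ and $\mu'_t=\theta_t\mu_t$ at $\ell(2\ell+1)$ consecutive times, then $\mu=\mu'=0$.

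This is trivial for $\ell=0$. For $\ell\ge1$, a non-zero $\mu$ is non-zero at $2\ell+1$ or more of these times. The corresponding $\theta_t=\mu'_t/\mu_t$ would lie in a field generated over $\mathbb C$ by $2\ell$ elements, which is impossible. Hence $\mu=0$, and then $\mu'=0$.

Now let $\mu_1=\theta\lambda$ and $\mu_2=(1-\theta)\lambda$. Elimination between components $0$ and $j$ of $D_I^T\lambda=w$ shows that $\Delta(q^{-1})\mu_1$ and $\Delta(q^{-1})\mu_2$ have constant entries on $[-h,h-\nu]$.

Fix $s\in I'$ and take a derivation $\partial$ over $\mathbb C$ with $\partial\theta_s=1$ and $\partial\theta_t=0$ for the other $t\in I'$. Then $\partial\mu_1$ and $\partial\lambda=\partial\mu_1+\partial\mu_2$ belong to $\mathcal E$, and
$$\partial\mu_{1,t}=\theta_t\,\partial\lambda_t\quad(t\ne s),\qquad \partial\mu_{1,s}=\theta_s\,\partial\lambda_s+\lambda_s.$$
Since $|I'|>21\nu^2>2\ell(2\ell+1)$, property ($*$) applies on one side of $s$. It gives $\lambda_s=0$. Thus $\lambda$ vanishes on $I'\supset[0,\nu]$, and $w$ vanishes at time $0$.

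Finally, let $w=0$. Column $(t,0)$ expresses $\lambda_t$ through $\lambda_{t+1},\dots,\lambda_{t+\nu}$, so $\lambda$ vanishes to the left of $I'$. Let $z_{-\nu,j'}$ occur in $\phi_1$. In column $(t,j')$, the coefficient of $\lambda_{t+\nu}$ is negative at the constant trajectory, and hence non-zero. So $\lambda$ also vanishes to the right of $I'$. ■

*Lemma 2:* There is a computable non-zero $P_0\in\mathbb Z[a]$, divisible by $a_1\cdots a_k$, such that $P_0(a)\ne0$ implies the following.

(i) For two intervals separated by at least $2h+1$ times, a dense set of pairs of trajectories on them are restrictions of a single trajectory.

(ii) If a Laurent monomial $z^w$ contains a variable of time $s$, there is a derivation $\partial$ of $K$ over $\mathbb C$ with $\partial z^w\ne0$. It annihilates the variables outside $[s-h,s+h]$, and all $\partial z_{t,j}$ are rational in the variables of $[s-h-\nu,s+h+\nu]$. In particular, $z^w$ is not constant in $K$.

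(iii) If $g_1,\dots,g_m\in K$ are linearly independent over $\mathbb C$, their *Casoratian* $\det[\sigma^{t-1}g_l]_{t,l=1}^m$ is non-zero.

*Proof.* Let $x$ be the free coordinates on $[-h-\nu,h+\nu]$. The entries of $D_I$ are rational over $\mathbb Q$ in $(a,x)$, with denominators $y_t$. They can therefore be specialized to the setting of Lemma 1, where $D_I$ has full row rank. Hence some maximal minor is not identically zero. Expand its numerator in $x$ and include a non-zero coefficient as a factor of $P_0$.

Full row rank means that arbitrary variations of the $\nu$ samples before $I$ and of the $\nu$ samples after $I$ extend to a solution of the linearized equations. Thus, after a trajectory in general position, a dense set of values on $[h+1,h+\nu]$ can be reached. The later inputs are free, and (i) follows.

For (ii), first let $a$ be generic. Suppose that a constant $w$, non-zero at time $0$, belongs to the row space of $D_I$. Let $K_1$ be generated over $\mathbb C$ by the variables of $[-h-\nu,h+\nu]$, and $K_0$ by those among them outside $I$. By (2), $\ker D_I$ consists of the arrays $(\partial z_{t,j}/z_{t,j})$, with $\partial$ a derivation of $K_1$ over $K_0$.

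Write $w=\sum_l\gamma_lw^l$, with integer arrays $w^l$ and with the $\gamma_l$ linearly independent over $\mathbb Q$. By (F1), every $w^l$ is in the row space. So $w$ may be assumed integer. After appending the row $w$ to $D_I$, all minors of size $|J|+1$ vanish identically in $(a,x)$, because $a$ is generic. Specialization contradicts Lemma 1. No such $w$ therefore exists.

Take a basis of $\ker D_I$ with entries in $\mathbb Z[a,x]$. Expand it in the monomials of $x$, and collect the coefficient vectors as columns of a matrix $B(a)$. It has just been shown that, for generic $a$, the equality $w^TB(a)=0$ forces $w$ to vanish at time $0$. The unit vectors of time $0$ are therefore combinations of the columns of $B$ over $\mathbb Q(a)$. Include the denominators of these combinations in $P_0$.

Whenever $P_0(a)\ne0$, every constant $w$ which is non-zero at time $0$ then has non-zero product with some $\xi\in\ker D_I$. Setting $\partial z_{t,j}=z_{t,j}\xi_{t,j}$ on $I$, and zero elsewhere, defines the required derivation for $s=0$. Shifting gives (ii).

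For (iii), the classical argument applies. An element fixed by $\sigma$ can be written with early variables only and also with late variables only, so it is constant by (i). If the Casoratian vanishes, some initial rows span a proper $\sigma$-invariant subspace of $K^m$. Its reduced echelon basis is fixed by $\sigma$, hence constant. A non-zero constant vector then annihilates $(g_1,\dots,g_m)$, a contradiction. ■

*Remark 1:* Property (i), for some length of the gap, is the algebraic form of accessibility [19]. For $k\ge2$, it fails for every degenerate structure with non-zero coefficients. In that case $v_i=c_i(q)v$ for an integer row $v$ and distinct non-zero $c_i\in\mathbb Z[q]$. Equation (1), divided by $y_t$, is then a non-trivial equation in the shifts of the Laurent monomial $\zeta$ with row $v$. The forward shifts of $\zeta$ thus have finite transcendence degree over $\mathbb C$. However, $\zeta$ is non-constant, since $\phi_1/\phi_2$ is a Laurent monomial in its shifts. Property (i) would make its widely spaced shifts algebraically independent. Definition 1 is therefore a structural accessibility criterion, in the spirit of [20].

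### B. Trajectories leaving an equilibrium

In this subsection and the next, $e=(y^*,u^*)$ and $\theta_1,\dots,\theta_{k-1}$ form a generic tuple, and
$$\theta_k\doteq1-\sum_{i<k}\theta_i,\qquad a_i\doteq\theta_i\,y^*/\phi_i(e). \tag{4}$$
Evaluation at $e$ means setting $z_t=e$ for all $t$. This is a constant trajectory, and $\operatorname{trdeg}\mathbb Q(a,e)=k+r$.

The vector $a$ is generic. Indeed, some $\phi_i$ contains an input, and no non-empty sum of the $\theta_i$ vanishes. So $f_a(e)=y^*$ is a non-trivial equation for $e$ over $\mathbb Q(a)$, which gives $\operatorname{trdeg}\mathbb Q(a)\ge k$.

The next lemma is a version with inputs of Poincaré's parametrization of an unstable manifold.

*Lemma 3:* There is a real $\rho>1$, transcendental over $\mathbb Q(a,e)$, with the following property. For every non-zero $H\in R$, there is a vector $Z(\eta)$ of power series, with $Z(0)=e$, such that $z_t=Z(\rho^t\eta)$ satisfies (1) and does not annihilate $H$.

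*Proof.* Consider the trajectories equal to $e$ before time $-h$. Their matrix $D_I$ specializes to that of Lemma 1 at $e=(1,\dots,1)$ and $\theta=(\frac12,\frac12,0,\dots,0)$. It therefore has full row rank, and these trajectories reach a dense set of values on $[h+1,h+\nu]$.

Shifting $H$ only rescales $\eta$. So it may be assumed that $H$ involves only times $t\le0$, and that it does not vanish identically on the trajectories equal to $e$ before some time $-T$.

Let $M\ge1$ be a Lipschitz constant of $f_a$, in the maximum norm, on the set where all variables are within $1$ of their equilibrium values. Choose $\rho\ge2M$ transcendental over $\mathbb Q(a,e)$. For sequences indexed by $t\le0$, let $\|\xi\|\doteq\sup_t\rho^{-t}\|\xi_t\|_\infty$.

If $\|u-u^*\|\le1/M$, the map $y\mapsto(\sigma^tf_a(y,u))_{t\le0}$ preserves the ball $\|y-y^*\|\le1$ and contracts it by a factor $M/\rho\le\frac12$. Its fixed point is the uniform limit of the iterates starting from $y^*$. It is thus continuous in $u$, and holomorphic in any parameter on which $u$ depends holomorphically. If $u=u^*$ before $-T$, it equals $y^*$ before $-T$.

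Hence $H\ne0$ for an input such that $u-u^*$ is real, finitely supported and of norm less than $1/M$. By the Weierstrass theorem, this input can be approximated in norm by inputs $u^*+\rho^tp(\rho^t)$, where $p$ is a polynomial vector with $\|p\|_\infty<1/M$ on the real segment $[0,1]$. Fix such a $p$ with $H\ne0$.

The inputs $u^*+\eta\rho^tp(\eta\rho^t)$ are admissible for $\eta$ in a convex complex neighborhood of that segment. Let $Z(\eta)$ be the resulting sample at time $0$. Uniqueness of the fixed point gives $z_t=Z(\rho^t\eta)$. The value of $H$ is holomorphic in $\eta$ and non-zero at $\eta=1$, so its Taylor series at $0$ is non-zero. ■

### C. Generic coefficients

*Proposition 1:* For the coefficients (4), a set of at most $k+1$ monomials is linearly dependent in $R$ only if it is the support of a Laurent monomial times some $F_t$.

*Proof.* Take a minimal dependent subset, of size $m\le k+1$. Its relation is unique up to scale, and can be chosen with coefficients in $\mathbb Q(a)$. Division by one term gives
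$$G=\sum_{l=0}^{m-1}c_lz^{w^l}=\sum_tC_tF_t,\qquad c_0=1,\quad w^0=0, \tag{5}$$
where the $C_t$ are Laurent polynomials over $\mathbb Q(a)$.

Let $\beta_l$ be the value of the $l$-th term at $e$, so that $\beta_0=1$ and $\sum_l\beta_l=0$. Let $U$ be the complex span of the $w^l$, and let $\lambda_t\doteq C_ty_t$. Differentiating (5) along the trajectories gives
$$D^T\lambda=\sum_lc_lz^{w^l}w^l. \tag{6}$$
The right-hand side is non-zero in $K$ by minimality, so $\lambda\ne0$.

*Step 1: $m=k+1$ and $\operatorname{trdeg}\mathbb Q(\beta)=k-1$.* Let $\kappa$ be the transcendence degree of $\mathbb Q(a,e)$ over $\mathbb Q(c,e)=\mathbb Q(\beta,e)$. It counts the parameters of the system which $G$ and $e$ leave undetermined. Then
$$k+r\le(r+1)+\operatorname{trdeg}\mathbb Q(\beta)+\kappa. \tag{7}$$

Suppose that $\kappa\ge1$. To each derivation $\delta$ of $\mathbb Q(a,e)$ over $\mathbb Q(c,e)$, associate $g\doteq\sum_i\delta(a_i)\phi_i$. Applying $\delta$ to $f_a(e)=y^*$ and to the coefficients in (5) yields
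$$g(e)=0,\qquad\sum_t\lambda_t\,\sigma^t(g/y_0)=0\ \text{ in }K. \tag{8}$$
A basis of derivations gives $\kappa$ such polynomials, linearly independent in $R$.

Apply Lemma 3 to the product of their Casoratian and the numerator of a non-zero $\lambda_t$. On the resulting trajectory, the functions $g/y_0$ are linearly independent power series vanishing at $\eta=0$. Suitable combinations of them have orders of vanishing $1\le o_1<\dots<o_\kappa$. Let $\lambda^\circ\ne0$ be the lowest-order coefficient of the vector series $\lambda(\eta)$. The lowest-order terms of (8) and (6) give
$$\sum_t\lambda^\circ_t\,\rho^{o_it}=0\quad(i=1,\dots,\kappa),\qquad D_e^T\lambda^\circ\in U, \tag{9}$$
where $D_e$ is $D$ at the equilibrium. Two consequences follow.

First, $\dim U\ge\kappa+1$. To see this, let $\mathcal C$ be the space of finitely supported complex sequences mapped into $U$ by $D_e^T$. This map is injective, so $d\doteq\dim\mathcal C\le\dim U$. Identify a sequence $\mu$ with $\sum_t\mu_tx^t$. Then $\mathcal C$ has a basis $\Lambda_1,\dots,\Lambda_d$ over $\mathbb Q(a,e)$ with distinct degrees. If $d\le\kappa$, then by (9) the Laurent polynomial
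$$\det[\Lambda_l(x^{o_i})]_{i,l=1}^d$$
vanishes at $x=\rho$. By the strict rearrangement inequality, its expansion has a unique term of highest degree, so it is not identically zero. This contradicts the choice of $\rho$.

Second, $\lambda(e)=0$. Otherwise $\lambda^\circ=\lambda(e)$ would have entries in $\mathbb Q(a,e)$, and (9) would again contradict the choice of $\rho$. By (6), it follows that $\sum_l\beta_lw^l=0$.

Thus $\beta$ satisfies $1+\dim U$ independent homogeneous linear equations over $\mathbb Q$, in addition to $\beta_0=1$. Hence
$$\operatorname{trdeg}\mathbb Q(\beta)\le m-2-\dim U\le m-3-\kappa.$$
Now (7) gives $m\ge k+2$, a contradiction.

Therefore $\kappa=0$, and (7) gives $k-1\le\operatorname{trdeg}\mathbb Q(\beta)\le m-2$. This proves the claim. In particular, every polynomial identity in $\beta$ with algebraic coefficients holds on the whole hyperplane
$$\beta_1+\dots+\beta_k=-1. \tag{10}$$

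*Step 2: $G$ involves at most $\nu+1$ consecutive times.* At the equilibrium, (6) reads
$$Q(q)\doteq\sum_l\beta_lw^l(q)=\Lambda(q)\sum_i\theta_iv_i(q),\qquad\Lambda(q)\doteq\sum_t\lambda_t(e)\,q^{-t}. \tag{11}$$
By the last sentence of Step 1, every variable occurring in some $w^l$ has a non-zero coefficient in $Q$. In particular, $\Lambda\ne0$. It suffices to prove that $\Lambda$ has a single term.

The rows $w^l(q)$ have rank at least two. Otherwise $\sum_i\theta_iv_i$ would be proportional to a fixed row over $\mathbb Q(q)$. Since $\theta_1,\dots,\theta_{k-1}$ are generic, so would every $v_i$. After renumbering, choose components $j,j'$ with
$$\Delta(q)\doteq w^1_j(q)\,w^2_{j'}(q)-w^1_{j'}(q)\,w^2_j(q)\ne0.$$

Suppose that $\Lambda(\zeta)=0$ for some $\zeta\ne0$. Then $\zeta$ is algebraic. If it were not, $Q(\zeta)=0$ and (10) would impose three independent linear conditions over $\mathbb Q(\zeta)$ on $\beta_1,\dots,\beta_k$, giving $\operatorname{trdeg}\mathbb Q(\beta)\le k-2$.

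Let $\xi(q)$ have component $j$ equal to $Q_{j'}(q)$, component $j'$ equal to $-Q_j(q)$, and the others zero. Thus $Q(q)\xi(q)=0$. Choose complex $q_1,q_2$ with $q_1q_2=\zeta$ and $\Lambda(q_1)\Lambda(q_2)\ne0$. Substitute in (5), componentwise,
$$z_t=e\cdot\exp\!\big(s_1q_1^{-t}\xi(q_1)+s_2q_2^{-t}\xi(q_2)\big).$$
By (11), each $F_t$ vanishes at $s_1=s_2=0$ together with its first derivatives. Its mixed second derivative is $\zeta^{-t}$ times that of $F_0$. The mixed derivative of $G$ is therefore a multiple of $\Lambda(\zeta)=0$, that is,
$$\sum_l\beta_l\,\big(w^l(q_1)\xi(q_1)\big)\big(w^l(q_2)\xi(q_2)\big)=0.$$

With $q_2=\zeta/q_1$, this holds for all but finitely many $q_1$, hence identically. Its coefficients are polynomials in $\beta$ over the algebraic numbers, so it holds on all of (10). At $\beta_1=\beta_2=-\frac12$, with $\beta_l=0$ for $l>2$, its left-hand side is $-\frac14\Delta(q_1)\Delta(\zeta/q_1)$, which is not identically zero. Thus $\Lambda$ has no non-zero root, as required.

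*Step 3: conclusion.* By Step 2 and (2), $G$ is divisible by one $F_t$ as a Laurent polynomial. It remains to show that $G$ is irreducible.

Rescale its variables first by $e$, and then by numbers $x_{t,j}$ algebraically independent over $\mathbb Q(\beta)$. The coefficients become $\gamma_l=\beta_lx^{w^l}$, $l=1,\dots,k$. One has $\mathbb Q(\gamma,x)=\mathbb Q(\beta,x)$, and $x$ satisfies the non-trivial equation $1+\sum_l\gamma_lx^{-w^l}=0$ over $\mathbb Q(\gamma)$. Hence $\operatorname{trdeg}\mathbb Q(\gamma)=k$, and $G$ is irreducible by (F2). Since $F_t$ is not a unit, $G/F_t$ has a single term. ■

### D. Reduction to finitely many competitors

Proposition 1 alone leaves countably many exceptional hypersurfaces, which could contain all rational coefficients. The next result removes this possibility. Its first step uses the stabilizer argument behind Kneser's theorem for componentwise products [21].

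*Proposition 2:* Let $P_0(a)\neq0$. Let $G$ be a non-zero relation with the fewest terms and without a common monomial factor. After a shift, $G$ involves only times in $[-W,0]$, where $W\doteq50k\nu^2$. Its exponents are bounded by a number computable from $S$ and independent of $a$.

*Proof.* Write $G=\sum_{l=1}^mc_lM_l$, with $m\le k+1$. Call a time *occupied* if a variable of that time occurs in $G$.

*Step 1: few occupied times are far apart.* Let $s_1,\dots,s_p$ be occupied times with mutual distances greater than $2h+\nu$. For each $i$, two terms of $G$ differ at time $s_i$. Lemma 2(ii), applied to their ratio, gives a derivation $\partial_i$ such that the entries of
$$\psi_i\doteq(\partial_iM_l/M_l)_{l=1}^m\in K^m$$
are not all equal. Moreover, $\partial_{i'}\psi_i=0$ for $i'\ne i$.

Let $E_i$ be the $K$-span of the componentwise products of subsets of $\psi_1,\dots,\psi_i$, including the all-ones vector. Applying the corresponding derivations to $G=0$ shows that $(c_lM_l)_l$ annihilates $E_p$.

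If $E_i=E_{i-1}$, this space is stable under multiplication by $\psi_i$. By Lagrange interpolation, it contains the indicator of a level set of $\psi_i$. A proper subsum of $G$ is then a relation, which is impossible. Hence $p+1\le\dim E_p\le m-1$, and $p\le k-1$.

*Step 2: there are no long gaps.* Suppose that two successive occupied times are separated by at least $2h+1$ times. Write $G=\sum_bA_bN_b$, where the $A_b$ are polynomials in the earlier variables and the $N_b$ are distinct monomials in the later ones. There are at least two indices $b$. By Lemma 2(i), $\sum_bA_b(x)N_b$ is a relation for every earlier trajectory $x$.

If there are fewer than $m$ indices, these relations are all zero. Each $A_b$ is then a relation shorter than $G$, which is impossible. Otherwise each $A_b$ is a single term. The relations $\sum_bA_b(x)N_b$ must be proportional, or a combination of them would be shorter than $G$. All the ratios $A_b/A_{b'}$ are then constant in $K$, contrary to Lemma 2(ii).

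Now take the first occupied time as $s_1$, and the first occupied time after $s_i+2h+\nu$ as $s_{i+1}$. The two steps show that the occupied times extend over a distance at most $(k-1)(4h+\nu+1)\le W$.

*Step 3: the exponents are bounded.* The $\mu\doteq(W+1)(r+1)$ variables of $[-W,0]$ are polynomials in the free coordinates, of degree at most $\delta\doteq(\max_i\deg\phi_i)^W$. Let $E$ be the matrix of multiplicities of their irreducible factors, with one column per variable. Its entries are at most $\delta$. It has full column rank, since no non-trivial Laurent monomial is constant.

Restrict the free coordinates to a line in general position. The irreducible factors then become non-constant and pairwise coprime, and no proper subsum of $G$ vanishes. The terms have at most $\mu\delta$ distinct roots in total. By (F3), after division by their greatest common divisor, their degrees are at most $m^2\mu\delta$.

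The difference $w$ of the exponents of any two terms thus satisfies $\|Ew\|_\infty\le m^2\mu\delta$. Cramer's rule gives
$$\|w\|_\infty\le(k+1)^2\,\mu\;\mu!\;\delta^{\mu}.$$
Every variable is absent from some term, so this also bounds the exponents. ■

*Proof of Theorem 1.* List the sets of at most $k+1$ monomials which have no common factor and satisfy the bounds of Proposition 2. Remove the supports of the $F_t$.

For each remaining set, expand its monomials in the free coordinates. The coefficient matrix has entries in $\mathbb Z[a]$ and, by Proposition 1, has full column rank at (4). Choose a non-zero maximal minor. Let $P_S$ be the product of these finitely many minors and $P_0$.

Let $P_S(a)\ne0$. By Proposition 2, a shortest relation, divided by its common monomial factor, has the support of some $F_t$. It is proportional to $F_t$, because the $\phi_i$ are independent in $R$. The minimum number of terms is therefore $k+1$, and it is attained exactly as stated. ■

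## V. Exact basis function selection and Set Membership optimality

In this section, $S$ is non-degenerate, $a$ is real and $P_S(a)\ne0$.

Consider a real trajectory on $[1,N]$. Its last $L$ samples provide the regression equations, with $N-L\ge\nu$. The *candidates* are all the basis functions of order at most $N-L$, of any degree. For a finite set $T$ of candidates, define
$$y\doteq(y_t)_{N-L<t\le N},\qquad\Phi_T\doteq[\sigma^t\phi]_{N-L<t\le N,\ \phi\in T}.$$

Call the trajectory *regular* if it annihilates no Casoratian, within $[1,N]$, of monomials linearly independent in $R$. By Lemma 2(iii), this excludes the zeros of countably many non-zero polynomials. Almost every choice of initial samples and inputs thus gives a regular trajectory.

*Theorem 2:* Let the trajectory be regular.

(i) If $L\ge k+1$, then $\Phi_S$ has full column rank, and so does $[\Phi_T,y]$ for every $T\ne S$ with $|T|\le k$. Hence $f_a$ is the only combination of at most $k$ candidates which fits the data.

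(ii) If $L\le k$, every set of $L$ candidates fits the data exactly.

*Proof.* By Theorem 1, any $k$ monomials are independent in $R$. Their Casoratians give (ii) and the claim on $\Phi_S$.

Suppose that $\{y_0\}\cup T$ is dependent in $R$, with $|T|\le k$. By Theorem 1, it is the support of some $z^wF_t$. The monomial $z^w$ divides both $y_0$ and a basis function, so it equals $1$. The latest output in this support is $y_0$, so $t=0$ and $T=S$. For every other $T$, the Casoratian of $\{y_0\}\cup T$ is a non-zero maximal minor of $[\Phi_T,y]$. ■

Now fix a set $\mathcal D\supseteq S$ of $n$ candidates. Repeat the experiment with the same initial samples and inputs, and with noise in the equation:
$$\tilde y_t=\sigma^tf_a(\tilde y,u)+d_t\quad(\nu<t\le N),\qquad\|d\|_2\le\varepsilon.$$
The noise also enters the regression matrix $\tilde\Phi=\tilde\Phi_{\mathcal D}$. As in [1], consider the problem
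$$\min_{b\in\mathbb R^n}\|b\|_0\quad\text{subject to}\quad\|\tilde y-\tilde\Phi b\|_2\le\varepsilon. \tag{12}$$

Define the Feasible Parameter Set and the worst-case error as
$$FPS\doteq\{b:\|b\|_0\le k,\ \|\tilde y-\tilde\Phi b\|_2\le\varepsilon\},\qquad EP(\hat b)\doteq\sup_{b\in FPS}\|b-\hat b\|_2.$$
Neither the support nor the order is assumed known. An estimate is *optimal* if it minimizes $EP$.

Call $T\subseteq\mathcal D$ *feasible* if its least-squares residual has norm at most $\varepsilon$. The following procedure combines the classical nested order test with a pruning step.

*Algorithm 1:*

1. For $m=0,1,\dots$, let $\mathcal D_m$ be the set of elements of $\mathcal D$ of order at most $m$. Stop at the first feasible $\mathcal D_m$.
2. Retain the $\phi\in\mathcal D_m$ for which $\mathcal D_m\setminus\{\phi\}$ is not feasible.
3. Return the least-squares estimate on the retained functions. ■

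*Theorem 3:* Let the noise-free trajectory be regular and $L\ge k+1$. There is $\varepsilon_0>0$, depending on $a$, on this trajectory and on $\mathcal D$, such that the following holds for all $\varepsilon\le\varepsilon_0$ and all admissible noise sequences.

(i) Every solution of (12), and every element of $FPS$, has support $S$.

(ii) The least-squares estimate $b^*$ on $S$ is optimal, and
$$EP(b^*)=\frac{\sqrt{\varepsilon^2-\|\tilde y-\tilde\Phi b^*\|_2^2}}{s_{\min}(\tilde\Phi_S)}\le\frac{2\varepsilon}{s_{\min}(\Phi_S)},$$
where $s_{\min}$ is the smallest singular value.

(iii) If $L\ge n+1$, Algorithm 1 returns $b^*$. It thus solves (12) with at most $n+\nu+2$ least-squares computations.

*Proof.* As $\varepsilon\to0$, the noisy data converge to the noise-free data, uniformly in $d$. There are finitely many sets $T\subseteq\mathcal D$. By Theorem 2, for small $\varepsilon$, one has $s_{\min}(\tilde\Phi_S)\ge\frac12s_{\min}(\Phi_S)$ and
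$$s_{\min}([\tilde\Phi_T,\tilde y])>\varepsilon \tag{13}$$
for all $T\ne S$ with $|T|\le k$. These sets are not feasible, whereas $S$ is. This proves (i).

It follows that $FPS$ is the ellipsoid of vectors supported in $S$ with
$$\|\tilde\Phi(b-b^*)\|_2^2\le\varepsilon^2-\|\tilde y-\tilde\Phi b^*\|_2^2.$$
As in [22], its center is optimal by symmetry, and its longest semi-axis gives (ii).

For (iii), the elements of $\mathcal D_\nu$ are independent in $R$. If $T\subseteq\mathcal D_\nu$ does not contain $S$, then $\{y_0\}\cup T$ is also independent. Since $L\ge n+1$, regularity gives (13) for these sets too, after decreasing $\varepsilon_0$. A subset of $\mathcal D_\nu$ is therefore feasible exactly when it contains $S$. Step 1 stops at $m=\nu$, and step 2 retains $S$. ■

The advantage over estimation without sparsity is unbounded. Suppose that $\mathcal D$ contains the terms of $F_{-1}$ and that $\|d\|_2\le\varepsilon/2$. For $|c|\le1$, the model $f_a+cF_{-1}$ has residual $d_t-c\,d_{t-1}$, of norm at most $\varepsilon$. Without the sparsity constraint, the feasible set then has radius at least $1$, for every $L$ and every $\varepsilon$.

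## VI. Example: Structure of a vehicle lateral dynamics model

The model in [1, eq. (20)] relates the yaw rate $y$ to the steering angle $u$ and the inverse speed $p$. Its structure is
$$S=\{y_{-1},\ y_{-2},\ y_{-1}p_{-1},\ y_{-1}p_{-2},\ y_{-2}p_{-2},\ y_{-2}p_{-2}^2,\ u_{-2}p_{-2}\},$$
with $k=7$ and $\nu=2$. The first and last terms have the independent rows $[1-q,\,0,\,0]$ and $[1,\,-q^2,\,-q^2]$, so $S$ is non-degenerate.

In [1], the selection was tested with 22 candidates and 2000 noisy data. The complete set of basis functions of order and degree at most three has $\binom{14}{3}=364$ elements. It contains the eight terms of $F_{-1}$, so its noise-free regression matrix has a non-trivial kernel for every input.

Nevertheless, for $P_S(a)\ne0$ and almost every initial condition and input, eight consecutive noise-free regression equations single out the seven true terms. This remains true if monomials of all degrees are admitted, together with every lag that the record allows. Seven equations are not enough. These statements concern the structure with free coefficients: $P_S$ has not been evaluated at the numerical values used in [1].

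## VII. Conclusions

For non-degenerate single-output polynomial NARX structures, with coefficients outside a computable hypersurface, the true equation has been shown to be the unique sparsest one up to shifts and monomial factors.

Under these assumptions, two advances are obtained. 1) Uniqueness holds against explicit, rational and implicit equations of every order and degree, although the basis functions are linearly dependent. 2) For almost every noise-free experiment, exactly $k+1$ regression equations are needed, regardless of the number of candidates. For a finite candidate set, the selection persists under sufficiently small noise.

Some questions remain. The computation of $P_S$ is finite but not efficient, and no uniform lower bound on $\varepsilon_0$ is given. With only $k+1$ data, no efficient selection algorithm is claimed. Autonomous and multi-output systems are not covered.
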